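\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm,natbib,enumerate}
\usepackage[margin=1in]{geometry}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newtheorem{assumption}{Assumption}
\newtheorem{definition}{Definition}
\theoremstyle{definition}
\newtheorem{example}{Example}
\newtheorem{remark}{Remark}
\DeclareMathOperator*{\argmin}{arg\,min}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\HH}{\mathbb{H}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\ff}{f^*_{\mathrm{fair}}}
\newcommand{\hf}{\widehat f_{\mathrm{fair}}}
\newcommand{\hq}{\widehat q}
\newcommand{\one}{\mathbf{1}}

\title{\bf Fair Regression under Heteroscedasticity:\\ Shocks and Minimax Rates}
\author{Claude}
\date{Autonomous unpublished manuscript}

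\begin{document}
\maketitle

\begin{abstract}
We solve the fair regression problem under demographic parity in the location-scale model, for convex Lipschitz losses such as the pinball, absolute and Huber losses. For the pinball loss, the optimal fair predictor is governed by a scalar conservation law in which the noise scale plays the role of time. For every loss in the class we prove a dichotomy: if location and scale have full support, the optimal fair predictor is either a group-wise M-quantile regression that happens to be fair, or it jumps across a shock curve. In the heteroscedastic linear model with Gaussian covariates it jumps for almost every parameter value, and then no estimator converges in $L_2$ faster than $n^{-1/4}$ in the local minimax sense. We also give a polynomial-time procedure that satisfies demographic parity exactly on average over its data and does not use the noise distribution. Over H\"older classes of smoothness $\beta\ge1$ in dimension $d\ge2$, it attains the minimax excess risk $n^{-2\beta/(2\beta+d)}$, which is the unconstrained rate, and the minimax $L_p$ error $n^{-\beta/\{p(2\beta+d)\}}$, which is the $p$-th root of the unconstrained rate.
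\end{abstract}

\section{Introduction}\label{sec:intro}

Predictions of income, cost or risk are often required to treat demographic groups alike. Demographic parity makes this precise by asking that the prediction have the same distribution in every group. Under squared loss, the best predictor with this property ranks individuals within their group by the conditional mean, and then applies one common quantile function to the ranks \citep{chzhen2020,legouic2020}.

\citet{feng2026} extended this description to general losses, including those of quantile and robust regression. They assume that the response depends on the features through a single real number. They leave open what happens in the location-scale model
\[
Y=m^*(X,S)+\sigma^*(X,S)\,\varepsilon ,
\]
where $S$ is the protected attribute. This case is central, since heteroscedasticity is a main reason for using quantile regression. One might expect that a better ranking score would restore the theory. We show that in general no continuous score does, and that both the form of the solution and the rates of convergence change.

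We make three contributions. First, we identify the solution. For the pinball loss, the conditional probability that the response falls below the optimal fair prediction, viewed as a function of $(m^*,\sigma^*)$, is an entropy solution of a scalar conservation law. Location is the space variable and scale is the time variable (Theorem~\ref{thm:law}).

Second, we show that fairness forces shocks. For convex Lipschitz losses and latent laws with full support, the optimal fair predictor is discontinuous unless the model satisfies a specific coincidence (Theorem~\ref{thm:dich}). Two members of the \emph{same} group, with arbitrarily close conditional distributions of $Y$, can then receive predictions a fixed distance apart. This happens however smooth the model is, and it also occurs when location and scale are bounded.

Third, we determine the statistical consequences. We construct a fair procedure whose excess risk is quadratic in the error of a preliminary estimator, with no regularity assumption on the optimal predictor (Theorem~\ref{thm:upper}). We prove matching lower bounds near every smooth nondegenerate model with a shock (Theorem~\ref{thm:lower}). In the resulting minimax rates (Theorems~\ref{thm:minimax} and~\ref{thm:gauss}), demographic parity leaves the rate of the excess risk unchanged and halves the exponent of the $L_2$ error.

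\subsection{Related works}

The closest work is \citet{feng2026}. Its extension to approximate parity by \citet{wang2026} keeps the scalar latent variable. \citet{liu2022} post-process an estimated conditional quantile, which in general does not minimize the pinball risk under the constraint. For squared loss, \citet{chzhen2022} obtain minimax rates in a linear model. \citet{fukuchi2025} shows that the fair and unconstrained $L_2$ rates agree when the transport maps are bi-Lipschitz and sufficiently simple. Our results show that this conclusion does not carry over to quantile and robust losses.

At the population level, our problem is a matching-for-teams or hedonic problem \citep{carlier2010,chiappori2010}. \citet{strack2024} likewise reduce decision problems with an independence constraint to optimal transport. The duality statement in Proposition~\ref{prop:dual} is standard in that literature. Explicit solutions with a one-dimensional target are known under a nestedness condition, which is closely tied to continuity of the optimal map \citep{chiappori2017,nenna2020}. \citet{divol2024} use nestedness for squared loss when the predictor may not depend on $S$, and give examples where it holds and where it fails. In our setting, continuity fails outside an explicit exceptional family. The Lax--Oleinik formula and Oleinik's entropy condition are classical \citep[Section~3.4]{evans2010}.

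On the statistical side, \citet{pooladian2023} found the $L_2$ rate $n^{-1/4}$ for transport maps that are discontinuous because the target is discrete. Here all distributions in the model can be smooth and fully supported. Our proofs use three ideas from earlier work: exact parity through exchangeability \citep{chzhen2022}, peeling of pointwise estimation errors \citep{audibert2007}, and integration of the local oscillation of a monotone map \citep{carlier2024}. They also use the matching theorem of \citet{garcia2015}.

\section{Problem setup}\label{sec:setup}

The features are $X\in\R^d$, the protected attribute is $S\in\{0,1\}$, and $r_s=\PP(S=s)>0$. We write $X^s$ for a variable with the law of $X$ given $S=s$. The latent function $f^*=(m^*,\sigma^*)$ takes values in the half-plane $\HH=\R\times(0,\infty)$, whose points are written $z=(m,\sigma)$. Let $Z=f^*(X,S)$, let $\mu_s$ be the law of $Z$ given $S=s$, and let $\Omega_s\subseteq\HH$ be the interior of the support of $\mu_s$.

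\begin{assumption}\label{as:model}
We have $Y=m^*(X,S)+\sigma^*(X,S)\varepsilon$, where $\varepsilon$ is independent of $(X,S)$ and has mean zero. Its distribution function $G$ has a continuous positive density $g$ with $\sup_t(1+t^2)g(t)<\infty$. Each $\mu_s$ has a finite mean and a locally bounded Lebesgue density.
\end{assumption}

\begin{assumption}\label{as:loss}
The loss of predicting $q$ is $\ell(q-Y)$, where $\ell:\R\to[0,\infty)$ is convex and Lipschitz, and $\ell(t)\to\infty$ as $|t|\to\infty$.
\end{assumption}

These two assumptions are in force throughout. The second covers the absolute loss, the Huber loss, and the pinball loss $\ell(t)=\max\{(1-\tau)t,-\tau t\}$ with $\tau\in(0,1)$.

A \emph{prediction} $\hq$ is a real-valued function of $(X,S)$ and of randomness independent of $(X,S,Y)$. That randomness may include training data. The risk is $R(\hq)=\E\,\ell(\hq-Y)$.

\begin{definition}[Demographic parity]\label{def:dp}
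A prediction $\hq$ is fair if it is independent of $S$.
\end{definition}

For a fixed function $f$, this says that $f(X^0,0)$ and $f(X^1,1)$ have the same law. For a learning procedure, the two laws are averaged over the training data, as in \citet{chzhen2022}. Let $R^*$ be the infimum of the risk over fair predictions, and let $\cE(\hq)=R(\hq)-R^*$ be the excess risk. We omit the argument $(X,S)$ inside expectations. The letters $c,C$ denote positive constants that may change from line to line.

\section{Characterization of optimal fair prediction functions}\label{sec:char}

The conditional risk of predicting $q$ at the latent value $z$ is
\[
\cC(z,q)=\E\,\ell(q-m-\sigma\varepsilon).
\]
Call a pair of Lipschitz functions $\Lambda_0,\Lambda_1:\R\to\R$ \emph{balanced} if $r_0\Lambda_0+r_1\Lambda_1=0$. For such a pair, define
\begin{equation}\label{eq:defs}
\begin{aligned}
\Phi_s(z,q)&=\cC(z,q)-\Lambda_s(q), & V_s(z)&=\inf_{q}\Phi_s(z,q),\\
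\Gamma_s(z,q)&=\Phi_s(z,q)-V_s(z),\qquad & M_s(z)&=\argmin_q\Phi_s(z,q).
\end{aligned}
\end{equation}

\begin{proposition}\label{prop:dual}
There is a balanced pair such that $M_s(z)$ is a single point $T_s(z)$ for $\mu_s$-almost every $z$, and $\ff(x,s)=T_s\circ f^*(x,s)$ is fair. Its Lipschitz constants are bounded in terms of $\ell$ and $r_0$. For any balanced pair that yields a fair predictor in this way, every fair prediction satisfies
\begin{equation}\label{eq:gap}
\cE(\hq)=\E\,\Gamma_S(Z,\hq).
\end{equation}
In particular, $\ff$ is the almost surely unique optimal fair prediction.
\end{proposition}

We refer to such a pair as \emph{potentials}. On $\Omega_s$, the set $M_s(z)$ is nonempty and compact (Lemma~\ref{lem:struct}), and we use the version $T_s=\min M_s$.

\subsection{A conservation law for fair quantiles}

For the pinball loss, consider the conditional probability that $Y$ falls below the optimal fair prediction,
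\[
u_s(m,\sigma)=G\Big(\frac{T_s(m,\sigma)-m}{\sigma}\Big),
\qquad\text{so that}\qquad T_s=m+\sigma G^{-1}(u_s).
\]
Without the constraint, this probability would equal $\tau$. Define the concave flux
\[
\varphi(u)=-\int_0^uG^{-1}(t)\,dt .
\]
For logistic noise, $\varphi$ is a multiple of the binary entropy.

\begin{theorem}[Conservation law]\label{thm:law}
For the pinball loss, $u_s$ satisfies
\begin{equation}\label{eq:law}
\partial_\sigma u_s+\partial_m\varphi(u_s)=0
\end{equation}
in the sense of distributions on $\Omega_s$. It also satisfies Oleinik's entropy condition there:
\[
\varphi'(u_s(m',\sigma))-\varphi'(u_s(m,\sigma))\le(m'-m)/\sigma\qquad\text{for }m<m'.
\]
If $\Omega_0=\Omega_1=\HH$, then as $\sigma\downarrow0$ the function $u_s(\cdot,\sigma)$ converges weak-$*$ to $\tau_s=\tau+\Lambda_s'$, and
\begin{equation}\label{eq:initial}
r_0\tau_0(m)+r_1\tau_1(m)=\tau\quad\text{for almost every }m.
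\end{equation}
If moreover $\tau\notin\{r_0,r_1\}$, the law of $\ff$ has support $\R$.
\end{theorem}

With $\Lambda_s'=\tau_s-\tau$, the minimization in \eqref{eq:defs} is the Lax--Oleinik formula for \eqref{eq:law}. Proposition~\ref{prop:dual} therefore gives a converse: initial data that satisfy \eqref{eq:initial}, and produce a fair predictor through this formula, produce the optimal one. Individuals who receive the prediction $q$ lie on characteristic lines issued from $(q,0)$.

This picture suggests what to expect. For a concave flux, characteristics avoid collision only if the initial datum is nonincreasing. By \eqref{eq:initial}, both data can be nonincreasing only if both are constant.

\subsection{Fairness forces shocks}

We return to a general loss satisfying Assumption~\ref{as:loss}.

\begin{definition}[Shock]\label{def:shock}
Group $s$ has a shock at $z_\circ\in\Omega_s$ if, for some potentials and some $q_\circ\notin M_s(z_\circ)$, the set $M_s(z_\circ)$ has points on both sides of $q_\circ$.
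\end{definition}

By Lemma~\ref{lem:struct}, near a shock there are $\kappa>0$ and a continuous curve $m=\xi(\sigma)$ through $z_\circ$ such that
\begin{equation}\label{eq:jump}
T_s(m,\sigma)\le q_\circ-\kappa\ \text{ if }m<\xi(\sigma),
\qquad
T_s(m,\sigma)\ge q_\circ+\kappa\ \text{ if }m>\xi(\sigma).
\end{equation}
No continuous function can then agree with $T_s$ almost surely.

\begin{theorem}[Dichotomy]\label{thm:dich}
Suppose that $\Omega_0$ and $\Omega_1$ contain $\R\times(\sigma_1,\infty)$ for some $\sigma_1\ge0$. Exactly one of the following holds.
\begin{enumerate}[(i)]
\item There are constants $\lambda_0,\lambda_1$ with $r_0\lambda_0+r_1\lambda_1=0$ such that, in both groups, $T_s(m,\sigma)=m+\zeta_s(\sigma)$, where $\zeta_s(\sigma)$ is the root of $\E\,\ell'(\zeta-\sigma\varepsilon)=\lambda_s$.
\item For some group $s$ there are $q_\circ\in\R$, $\kappa>0$, $\sigma_2<\infty$ and a continuous function $\xi$ on $(\sigma_2,\infty)$ such that \eqref{eq:jump} holds for all $m\in\R$ and all $\sigma>\sigma_2$. Every point $(\xi(\sigma),\sigma)$ is a shock.
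\end{enumerate}
\end{theorem}

In case (i), the predictor is a conditional M-quantile with one fixed level per group. For the pinball loss, it is the conditional quantile of level $\tau+\lambda_s$. This case requires that one free parameter make two whole distributions equal. In case (ii), there is an interval of predictions that is never issued to any member of group $s$ with a large noise scale, although values on both sides of it are.

\begin{corollary}[No continuous score is optimal]\label{cor:score}
Consider the pinball loss with $\tau\notin\{r_0,r_1\}$ and $\Omega_0=\Omega_1=\HH$. In case (ii), $T_s$ does not agree almost surely with any nondecreasing transformation of any continuous score $\psi:\HH\to\R$.
\end{corollary}

Thus the rank-based form in \citet{feng2026} cannot be recovered by choosing a better continuous score.

\begin{example}[Heteroscedastic linear model]\label{ex:gauss}
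Let $X^s\sim N(0,I_d)$, and consider the model of \citet{harvey1976},
\[
m^*(x,s)=\alpha_s+v_s^\top x,\qquad \log\sigma^*(x,s)=\gamma_s+w_s^\top x,
\]
with $v_s$ and $w_s$ linearly independent. Then $\Omega_s=\HH$. \emph{For every loss in Assumption~\ref{as:loss}, case (ii) holds for Lebesgue-almost every parameter} $\vartheta=(\alpha_s,v_s,\gamma_s,w_s)_{s=0,1}$.

To see this, suppose that (i) holds. Then $\lambda_s$ lies strictly between the limiting slopes of $\ell$. Since $\zeta_s$ minimizes $\E\ell(\zeta-\sigma\varepsilon)-\lambda_s\zeta$, Jensen's inequality gives $\ell(\zeta_s)-\lambda_s\zeta_s\le\E\ell(-\sigma\varepsilon)$. Hence $|\zeta_s(\sigma)|\le C(1+\sigma)$, and the predictions have finite variance. The mean prediction is strictly increasing in $\lambda_0$ in group $0$ and strictly decreasing in $\lambda_0$ in group $1$. Equality of the means therefore determines $\lambda_0$, and its value does not depend on $v_0$. With all other parameters fixed, equality of the variances then confines $v_0$ to a sphere.
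\end{example}

Shocks do not require an unbounded scale.

\begin{example}[Bounded median regression]\label{ex:unif}
Let $\ell(t)=|t|$, let $g$ be symmetric, and let $r_0=r_1=1/2$. In group $s$, let $Z$ be uniform on $(-b_s,b_s)\times(\underline\sigma,\overline\sigma)$, where $b_0<b_1$ and $\underline\sigma>0$. We show in the Appendix that there is a shock whenever
\begin{equation}\label{eq:threshold}
(b_1-3b_0)\,\overline\sigma>(b_1+b_0)\,\underline\sigma .
\end{equation}
For instance, one may take $b_0=1$, $b_1=5$ and $\sigma\in(1,4)$.
\end{example}

\begin{proposition}\label{prop:trunc}
Suppose that $\Omega_0=\Omega_1=\HH$ and that case (ii) holds. There is a compact set $K\subset\HH$ such that, for every open rectangle $D$ with $K\subset D\subseteq\HH$, the model with latent laws $\mu_s(\cdot\mid D)$ has a shock.
\end{proposition}

\section{Empirical risk minimization with fairness constraints}\label{sec:erm}

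Corollary~\ref{cor:score} suggests replacing ranking by matching. We use a labeled sample of size $n$ and an independent unlabeled sample $X_{s,1},\dots,X_{s,N}$ from each group. Predictions are restricted to a compact interval $I$, and the proportions $r_s$ are taken as known.

\medskip\noindent\textbf{Step 1: Estimation of the conditional risk.}
From the labeled sample, compute any estimator $\widehat F(\cdot\mid x,s)$ of the conditional distribution function $F(\cdot\mid x,s)$ of $Y$. Set
\[
\widehat\cC(x,s;q)=\int\{\ell(q-y)-\ell(-y)\}\,d\widehat F(y\mid x,s).
\]
One choice is to fit $(\widehat m,\widehat\sigma)$ on half of the sample, compute the empirical distribution function $\widehat G$ of the standardized residuals on the other half, and take
\begin{equation}\label{eq:Fhat}
\widehat F(y\mid x,s)=\widehat G\big(\{y-\widehat m(x,s)\}/\widehat\sigma(x,s)\big).
\end{equation}

\medskip\noindent\textbf{Step 2: Matching across groups.}
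Given a new point $(x,s)$, draw $i$ uniformly from $\{1,\dots,N\}$ and overwrite $X_{s,i}$ with $x$. Solve
\begin{equation}\label{eq:erm}
\min_{q_{t,j}\in I}\ \sum_{t=0}^1r_t\sum_{j=1}^N\widehat\cC(X_{t,j},t;q_{t,j})
\quad\text{s.t. $(q_{1,j})_{j}$ is a permutation of $(q_{0,j})_{j}$},
\end{equation}
breaking ties by a fixed measurable rule. Return $\hf(x,s)=q_{s,i}$.

\medskip
Problem \eqref{eq:erm} is a linear assignment problem. The cost of pairing $j$ with $k$ is the one-dimensional convex minimum
\[
\min_{q\in I}\{r_0\widehat\cC(X_{0,j},0;q)+r_1\widehat\cC(X_{1,k},1;q)\}.
\]
Given these costs, the assignment takes $O(N^3)$ operations. Step 2 has no tuning parameter besides the range $I$.

\section{Statistical theory}\label{sec:theory}

\begin{assumption}\label{as:bounded}
Each $\mu_s$ is supported in $K_0=[-B,B]\times[1/B,B]$ and has density at most $B$. The interval $I$ contains the minimizer of $\cC(z,\cdot)$ for every $z\in K_0$.
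\end{assumption}

\begin{assumption}\label{as:lower}
The density of $\mu_s$ is at least $1/B$ on a connected open set $D_s$ with Lipschitz boundary, and vanishes outside $D_s$.
\end{assumption}

\begin{assumption}\label{as:first}
The error $\eta(x,s)=\sup_y|\widehat F(y\mid x,s)-F(y\mid x,s)|$ satisfies $\E\,\eta(x,s)^3\le\delta_n^3$ for almost every $(x,s)$, where $\delta_n>0$.
\end{assumption}

None of these assumptions concerns the regularity of $\ff$, of the potentials, or of the common quantile function.

\begin{theorem}[Rate of convergence]\label{thm:upper}
The prediction $\hf$ is fair for every data distribution and every $N$. Under Assumptions~\ref{as:bounded} and~\ref{as:first}, for $N\ge2$ and $1\le p<\infty$,
\[
\cE(\hf)\le C(\delta_n+\rho_N)^2,
\qquad
\E|\hf-\ff|^p\le C(\delta_n+\rho_N),
\]
with $\rho_N=N^{-1/4}$. If Assumption~\ref{as:lower} also holds, one can take $\rho_N=(\log N)^{3/4}N^{-1/2}$. The constant depends only on $\ell,G,r_0,B,I,p$ and, in the second case, on $D_0,D_1$.
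\end{theorem}

\begin{remark}
The case $p=1$ also controls unfairness conditionally on the data. Since $\ff$ is fair, the expected $1$-Wasserstein distance between the two conditional laws of $\hf$ is $O(\delta_n+\rho_N)$.
\end{remark}

The bound on the $p$-th moment does not improve with $p$. Near a shock this cannot be avoided, because an error $\delta$ in the location moves a set of probability of order $\delta$ across the jump. The remaining results use one more condition on the noise.

\begin{assumption}\label{as:fisher}
We have $\E\varepsilon^2=1$ and $\E\varepsilon^8<\infty$. The density $g$ is continuously differentiable, and $\int(1+t^2)g'(t)^2/g(t)\,dt<\infty$.
\end{assumption}

Below, $\inf_{\hq}$ ranges over all procedures based on $n$ labeled observations and any number of unlabeled ones. The infimum $\inf_{\hq\ \mathrm{fair}}$ ranges over those that are fair throughout the model class.

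\begin{theorem}[Lower bound near a shock]\label{thm:lower}
Let Assumption~\ref{as:fisher} hold, and let $\beta\ge1$, $p\ge1$ and $\epsilon>0$. Suppose that group $s$ has a shock at $f^*(x_\circ,s)$. Near $x_\circ$, suppose that $X^s$ has a smooth positive density and that $f^*(\cdot,s)$ is smooth with derivative of rank two. Let $\cP$ consist of the models obtained by changing $f^*(\cdot,s)$ by at most $\epsilon$ in the $\beta$-H\"older norm, while keeping $\mu_s$ fixed. Then, for all large $n$,
\[
\inf_{\hq}\sup_{\cP}\E|\hq-\ff|^p\ge c\,n^{-\frac{\beta}{2\beta+d}},
\qquad
\inf_{\hq\ \mathrm{fair}}\sup_{\cP}\cE(\hq)\ge c\,n^{-\frac{2\beta}{2\beta+d}}.
\]
\end{theorem}

Since the latent laws are fixed, these bounds hold even when the maps $T_0,T_1$ are known.

Fix $G$ and $r_0$. Let $\cP(\beta,B,D)$ be the class of models in which each $X^s$ has a density between $1/B$ and $B$ on $[0,1]^d$, each $f^*(\cdot,s)$ has $\beta$-H\"older norm at most $B$, and Assumptions~\ref{as:bounded} and~\ref{as:lower} hold with $D_0=D_1=D$.

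\begin{theorem}[Minimax rates]\label{thm:minimax}
Let Assumption~\ref{as:fisher} hold, and let $d\ge2$, $\beta\ge1$ and $1\le p<\infty$. For every sufficiently large open rectangle $D$ with compact closure in $\HH$, and then every sufficiently large $B$,
\[
\inf_{\hq\ \mathrm{fair}}\ \sup_{\cP(\beta,B,D)}\cE(\hq)\asymp n^{-\frac{2\beta}{2\beta+d}},
\qquad
\inf_{\hq}\ \sup_{\cP(\beta,B,D)}\big(\E|\hq-\ff|^p\big)^{1/p}\asymp n^{-\frac{\beta}{p(2\beta+d)}} .
\]
The procedure $\hf$, with $N=n$ and a first step of the form \eqref{eq:Fhat}, attains all these rates without knowing $G$.
\end{theorem}

For comparison, the usual rate of nonparametric regression is $n^{-\beta/(2\beta+d)}$ in every $L_p$ with $p<\infty$ \citep{stone1982}. The same loss in rate occurs in a parametric model.

\begin{theorem}[Parametric rates]\label{thm:gauss}
In Example~\ref{ex:gauss}, let $d\ge3$ and let Assumption~\ref{as:fisher} hold. Let $\Theta$ be a sufficiently small closed ball centered at any parameter in case (ii). For $1\le p<\infty$ and every sufficiently large compact rectangle $K\subset\HH$,
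\[
\inf_{\hq\ \mathrm{fair}}\sup_{\Theta}\cE(\hq)\asymp n^{-1},
\qquad
\inf_{\hq}\sup_{\Theta}\E\big[(|\hq-\ff|\wedge1)^p\,\one\{Z\in K\}\big]\asymp n^{-1/2}.
\]
In particular, the minimax $L_2$ error over $\Theta$ is at least $c\,n^{-1/4}$.
\end{theorem}

With a parametric first step, Theorem~3 of \citet{feng2026} gives an $L_2$ rate of $n^{-5/14}$ or better, up to logarithms, for a scalar latent variable. By Theorem~\ref{thm:gauss}, no method extends that rate uniformly to the heteroscedastic linear model.

\section{Discussion}\label{sec:discuss}

Under heteroscedasticity, the best predictor satisfying demographic parity can treat nearly identical members of one group very differently. It then violates the Lipschitz notion of individual fairness \citep{dwork2012}. Conflicts between the two notions are known when individuals from different groups are compared \citep{dwork2012,xu2024}. The conflict here lies within a group. It is caused by the loss: when both latent laws have full support, the optimal fair predictor for squared loss is continuous.

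Shocks affect the two error criteria differently. An individual close to the shock curve has two distant predictions with almost the same value of $\Phi_s$. Choosing the wrong one costs little risk, although it changes the prediction a lot. A small excess risk should therefore not be read as evidence that individual predictions are equally stable.

Several questions remain open. We do not know whether the logarithm in Theorem~\ref{thm:upper} is needed, and our lower bound does not cover $\beta<1$. For unbounded latent variables, we have proved upper bounds only in the setting of Theorem~\ref{thm:gauss}, where the covariate and noise laws are known. Finally, the nearly parametric dependence on $N$ uses the fact that the latent space is two-dimensional.

\appendix
\section{Appendix}

\subsection{Technical details for Section~\ref{sec:char}}

Let $-a_-<0<a_+$ be the slopes of $\ell$ at $-\infty$ and $+\infty$. The measure $\ell''$ has total mass $A=a_-+a_+$. The function $\cC$ is convex and Lipschitz on the closure of $\HH\times\R$. By Jensen's inequality $\cC(z,q)\ge\ell(q-m)$, so $\cC$ is also nondecreasing in $\sigma$. With $e=(q-m-t)/\sigma$, differentiation gives
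\begin{equation}\label{eq:deriv}
\begin{aligned}
\partial_q\cC&=-a_-+\int G(e)\,\ell''(dt)\in(-a_-,a_+),\\
\partial_q^2\cC=-\partial_m\partial_q\cC&=\frac1\sigma\int g(e)\,\ell''(dt)\in\big(0,A\|g\|_\infty/\sigma\big],\\
\nabla_z^2\cC&=\frac1\sigma\int g(e)\begin{pmatrix}1&e\\e&e^2\end{pmatrix}\ell''(dt),
\qquad\|\nabla_z^2\cC\|\le C/\sigma .
\end{aligned}
\end{equation}
Hence, for $z=(m,\sigma)$ and $z'=(m',\sigma)$ with $m<m'$, and for $q'<q$,
\begin{equation}\label{eq:cross}
\{\Phi_s(z,q)-\Phi_s(z,q')\}-\{\Phi_s(z',q)-\Phi_s(z',q')\}
=\int_m^{m'}\!\!\int_{q'}^{q}\partial_q^2\cC>0 .
\end{equation}
It follows that no minimizer at $z$ exceeds a minimizer at $z'$. We call this property \emph{monotonicity}. It also holds when $q$ is restricted to an interval.

\begin{proof}[Proof of Proposition~\ref{prop:dual}]
The function $q\mapsto r_0\cC(z_0,q)+r_1\cC(z_1,q)$ has a unique minimizer $q(z_0,z_1)$. Its minimum $\bar\cC(z_0,z_1)$ is nonnegative and Lipschitz. By Kantorovich duality \citep[Theorem~5.10]{villani2009}, there are a coupling $(Z_0,Z_1)$ of $\mu_0,\mu_1$ and Lipschitz functions $U_0,U_1$ such that
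\[
r_0U_0(z_0)+r_1U_1(z_1)\le\bar\cC(z_0,z_1),
\]
with equality almost surely at $(Z_0,Z_1)$. Put $\Lambda_0(q)=\inf_z\{\cC(z,q)-U_0(z)\}$ and $\Lambda_1=-r_0\Lambda_0/r_1$. The display shows that $\Lambda_0$ is finite, hence $A$-Lipschitz, and that $\Phi_s(z,q)\ge U_s(z)$ for both $s$. At $q=q(Z_0,Z_1)$, the weighted sum of these two inequalities is an equality. So $q(Z_0,Z_1)\in M_s(Z_s)$ almost surely.

By monotonicity, for each $\sigma$ only countably many $m$ have more than one minimizer. Since $\mu_s$ has a density, $M_s(Z_s)$ is almost surely a single point. Thus $T_0(Z_0)=T_1(Z_1)$, and $\ff$ is fair, with risk $\E\bar\cC(Z_0,Z_1)$.

Now take any balanced pair with finite $V_s$. Then $V_s$ is Lipschitz, hence integrable. If $\hq$ is fair, the two conditional laws of $(Z,\hq)$ can be coupled so that the predictions coincide. The terms $r_s\Lambda_s(\hq)$ then cancel pointwise, and
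\begin{equation}\label{eq:weak}
R(\hq)=\E V_S(Z)+\E\Gamma_S(Z,\hq).
\end{equation}
If the pair yields a fair predictor, the last term vanishes for that predictor. So $R^*=\E V_S(Z)$, which gives \eqref{eq:gap} and uniqueness.
\end{proof}

\begin{lemma}\label{lem:struct}
Fix any potentials.
\begin{enumerate}[(a)]
\item On $\Omega_s$, the correspondence $M_s$ is nonempty and locally bounded, and has a closed graph.
\item Suppose that, on a connected subset of $\Omega_s$, $M_s$ takes values on both sides of $q_\circ$ and never contains $q_\circ$. Then that subset contains a shock.
\item Property \eqref{eq:jump} holds on a rectangle around every shock.
\item If both $\Omega_s$ contain $\R\times(\sigma_1,\infty)$, then $T_s(\cdot,\sigma)$ is unbounded above and below for each $\sigma>\sigma_1$. So is the support of the law of $\ff$.
\end{enumerate}
\end{lemma}

\begin{proof}
(a) Given $z\in\Omega_s$, choose $z'=(m',\sigma')$ with $m'>m$, $\sigma'>\sigma$ and $M_s(z')\neq\emptyset$. For $q'\in M_s(z')$,
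\begin{equation}\label{eq:coercive}
\Gamma_s(z,q)\ge\{\cC(z,q)-\cC(z',q)\}-\{\cC(z,q')-\cC(z',q')\}.
\end{equation}
As $q\to\infty$, the first brace tends to $a_+(m'-m)$, by dominated convergence and $\E\varepsilon=0$. The second brace is strictly less than $a_+(m'-m)$, because $\cC$ is nondecreasing in $\sigma$ and $\partial_q\cC<a_+$. A symmetric argument with $m'<m$ treats $q\to-\infty$. Thus $\liminf_{|q|\to\infty}\Gamma_s(z,q)>0$. Since $\Gamma_s$ is Lipschitz in $(z,q)$, (a) follows.

(b) Consider the set of points where $M_s$ meets $(-\infty,q_\circ]$ and the set where it meets $[q_\circ,\infty)$. By (a), they are relatively closed and cover the connected subset. Both are nonempty, so they intersect.

(c) By continuity, $\Gamma_s(z,q)>0$ for $z$ near $z_\circ=(m_\circ,\sigma_\circ)$ and $|q-q_\circ|\le\kappa$, for some $\kappa>0$. Take any small $a>0$. By monotonicity, $M_s(m_\circ-a,\sigma_\circ)$ lies below $q_\circ$ and $M_s(m_\circ+a,\sigma_\circ)$ lies above it. By (a), this remains true for $\sigma$ near $\sigma_\circ$. Monotonicity then gives a threshold $\xi(\sigma)$ satisfying \eqref{eq:jump}, with $|\xi(\sigma)-m_\circ|\le a$. As $a$ is arbitrary, $\xi$ is continuous at $\sigma_\circ$. By (a), each $(\xi(\sigma),\sigma)$ is again a shock, so $\xi$ is continuous throughout.

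(d) Suppose that $\bar q=\lim_{m\to\infty}T_s(m,\sigma)$ is finite. For $q>\bar q$, let $m\to\infty$ in the inequality $\Phi_s(z,T_s(z))\le\Phi_s(z,q)$. This gives
\begin{equation}\label{eq:slope}
\Lambda_s(q)\le\Lambda_s(\bar q)-a_-(q-\bar q).
\end{equation}
Since $\partial_q\cC>-a_-$, no set $M_s(z)$ then contains a point above $\bar q$. By fairness, $T_{1-s}\le\bar q$ almost surely. By (a), this bound holds on all of $\Omega_{1-s}$. So \eqref{eq:slope} also holds for the other group, with some other $\bar q$. Both potentials then tend to $-\infty$, which contradicts balance. The same use of (a) shows that $\ff$ is not almost surely bounded above. The argument for lower bounds is symmetric.
\end{proof}

The next lemma is the source of all the fast rates. Fix potentials and a group $s$. For a closed interval $J\subseteq\R$, define $V^J$ and $\Gamma^J$ as in \eqref{eq:defs} with $q$ restricted to $J$. Let $T^J(z)$ be the smallest minimizer over $J$, and put
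\[
\omega_h(m,\sigma)=T^J(m+h,\sigma)-T^J(m-h,\sigma).
\]

\begin{lemma}[Quadratic growth in $L_1$]\label{lem:growth}
Let $K=[m_-,m_+]\times[\sigma_-,\sigma_+]\subset\HH$ and $h_0>0$. Suppose that $T^J$ exists and $|T^J|\le b$ on $K^+=[m_--h_0,m_++h_0]\times[\sigma_-,\sigma_+]$. For $z\in K$, $q\in J$ and $0<h\le h_0$,
\begin{equation}\label{eq:pointwise}
|q-T^J(z)|\wedge1\le\omega_h(z)+\frac{C}{h}\Gamma^J(z,q),
\qquad
\int_{m_-}^{m_+}\omega_h\,dm\le4bh .
\end{equation}
Consequently, if $Z\sim\mu_s$ and $\hq\in J$ is any random variable, then
\begin{equation}\label{eq:growth}
\E\big[(|\hq-T^J(Z)|\wedge1)\one_K(Z)\big]\le C\,\big\{\E\big[\Gamma^J(Z,\hq)\one_K(Z)\big]\big\}^{1/2}.
\end{equation}
The constants depend only on $\ell,G,K,h_0,b$ and a bound on the density of $\mu_s$ on $K$.
\end{lemma}

\begin{proof}
Suppose that $q>q':=T^J(m+h,\sigma)$. Apply \eqref{eq:cross} with $m'=m+h$. Its first brace is at most $\Gamma^J(z,q)$ and its second is nonnegative. Since $\partial_q^2\cC\ge c$ on $K^+\times[-b-1,b+1]$, we get $\Gamma^J(z,q)\ge ch\{(q-q')\wedge1\}$. The case $q<T^J(m-h,\sigma)$ is symmetric. As $T^J(z)$ lies between $T^J(m-h,\sigma)$ and $T^J(m+h,\sigma)$, the first inequality follows. The second holds because
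\[
\int_{m_-}^{m_+}\omega_h\,dm=\int_{m_+-h}^{m_++h}T^J\,dm-\int_{m_--h}^{m_-+h}T^J\,dm .
\]
For \eqref{eq:growth}, take expectations in \eqref{eq:pointwise} and optimize over $h$. The bound is trivial if the expectation on its right side exceeds $h_0^2$.
\end{proof}

By Lemma~\ref{lem:struct}(a), Lemma~\ref{lem:growth} applies with $J=\R$ to every compact rectangle in $\Omega_s$.

\begin{proof}[Proof of Theorem~\ref{thm:law}]
The smooth function $\Phi_s(\cdot,T_s(z))$ touches the Lipschitz function $V_s$ from above at $z$. Hence, wherever the partial derivatives of $V_s$ exist,
\[
\partial_mV_s=\tau-u_s,
\qquad
\partial_\sigma V_s=-\E\big[\varepsilon\one\{\varepsilon\le G^{-1}(u_s)\}\big]=\varphi(u_s).
\]
Equality of the mixed distributional derivatives is \eqref{eq:law}. Since $\varphi'(u_s)=(m-T_s)/\sigma$, the entropy condition restates monotonicity.

Now let $\Omega_0=\Omega_1=\HH$, and let $E$ be the support of the law of $\ff$. The identity $V_s(z)=\inf_{q\in E}\Phi_s(z,q)$ holds on a dense set. By continuity, it holds on the closed half-plane. Therefore
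\[
\widetilde\Lambda_s(m):=-V_s(m,0)=\sup_{q\in\R}\{\Lambda_s(q)-\ell(q-m)\}=\sup_{q\in E}\{\Lambda_s(q)-\ell(q-m)\}.
\]
The first supremum shows that $\widetilde\Lambda_s\ge\Lambda_s$. If $q'\in M_s(z)$, subadditivity of $\ell$ gives
\[
\Lambda_s(q)-\Lambda_s(q')\le\cC(z,q)-\cC(z,q')\le\ell(q-q'),
\]
so $\widetilde\Lambda_s(q')=\Lambda_s(q')$. By continuity, $\widetilde\Lambda_s=\Lambda_s$ on $E$.

By Lemma~\ref{lem:struct}(d), each component of $\R\setminus E$ is a bounded interval $(a,b)$. On $[a,b]$, the second supremum is the maximum of two affine functions, with slopes $-\tau$ and $1-\tau$. So $r_0\widetilde\Lambda_0+r_1\widetilde\Lambda_1$ is convex and nonnegative on $[a,b]$, and it vanishes at both ends. It therefore vanishes on $[a,b]$, and $\widetilde\Lambda_s=\Lambda_s$ on all of $\R$. Thus $V_s(\cdot,\sigma)\to-\Lambda_s$ uniformly as $\sigma\downarrow0$. Differentiating in $m$ gives the weak-$*$ limit, and balance gives \eqref{eq:initial}.

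Finally, suppose that such a component exists. The two convex functions $\widetilde\Lambda_s$ have zero weighted sum on $[a,b]$, so both are affine there, with slopes in $\{-\tau,1-\tau\}$. This forces $r_s(1-\tau)=r_{1-s}\tau$ for some $s$, that is, $\tau=r_s$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:dich}]
Take any potentials. If both are concave, balance forces both to be affine, say with slopes $\lambda_s$. The first-order condition $\partial_q\cC=\lambda_s$ then gives (i).

Otherwise, for some $s$, $q_\circ$ and $h>0$,
\[
\Delta:=\Lambda_s(q_\circ+h)+\Lambda_s(q_\circ-h)-2\Lambda_s(q_\circ)>0 .
\]
By \eqref{eq:deriv}, for every $z$,
\begin{equation}\label{eq:barrier}
2\Gamma_s(z,q_\circ)\ge2\Phi_s(z,q_\circ)-\Phi_s(z,q_\circ+h)-\Phi_s(z,q_\circ-h)\ge\Delta-\frac{A\|g\|_\infty h^2}{\sigma}.
\end{equation}
For $\sigma>\sigma_2:=\max\{\sigma_1,2A\|g\|_\infty h^2/\Delta\}$, the right side is at least $\Delta/2$. Since $\Gamma_s$ is Lipschitz, there is $\kappa>0$ such that $M_s(z)$ avoids $(q_\circ-\kappa,q_\circ+\kappa)$ for all such $z$. By monotonicity and Lemma~\ref{lem:struct}(d), $T_s(\cdot,\sigma)$ crosses this interval at a finite point $\xi(\sigma)$. By Lemma~\ref{lem:struct}(a) this point is a shock, and by Lemma~\ref{lem:struct}(c) $\xi$ is continuous. This proves (ii).

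The two cases exclude each other, because the predictor in (i) is continuous.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:score}]
Suppose that $T_s=Q\circ\psi$ almost surely, with $Q$ nondecreasing on the interval $\psi(\HH)$. A jump of $Q$ would leave a gap in the support of $\ff$, which Theorem~\ref{thm:law} excludes. So $Q\circ\psi$ is continuous, contradicting \eqref{eq:jump}.
\end{proof}

\begin{proof}[Proof for Example~\ref{ex:unif}]
Let $D_s$ be the two rectangles. By symmetry and uniqueness, the functions $\Lambda_s(-q)$ are also potentials. After averaging, we may assume that $\Lambda_0=-\Lambda_1$ is even.

Let $E=M_0(\overline D_0)\cap M_1(\overline D_1)$. By fairness, $\ff\in E$ almost surely. At each $q\in E$, the function $\Lambda_0$ is touched from above and from below by functions with uniformly bounded second derivatives. So $\Lambda_0'(q)$ exists, and
\[
|\Lambda_0(q')-\Lambda_0(q)-\Lambda_0'(q)(q'-q)|\le C(q'-q)^2\quad\text{for all }q'.
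\]
Taking $q'=-q$ and using evenness gives $|\Lambda_0'(q)|\le C|q|$. If $q\in E\cap M_s(m,\sigma)$, the first-order condition reads
\begin{equation}\label{eq:foc}
m=q-(-1)^s\sigma\zeta(q),\qquad\zeta(q)=G^{-1}\big(\{1+\Lambda_0'(q)\}/2\big).
\end{equation}
Here $\zeta(q)=O(|q|)$ as $q\to0$. Hence there is $c>0$ such that $|T_s|>c$ almost everywhere on $D_s\cap\{|m|>b_0/2\}$.

Suppose that there is no shock, and fix $q\in(0,c)$. By symmetry and Lemma~\ref{lem:struct}(b), for both $s$ and almost every $\sigma$ we have $q\in M_s(m_s(\sigma),\sigma)$ for some $|m_s(\sigma)|<b_s$. In particular $q\in E$, so $m_s(\sigma)$ is unique and given by \eqref{eq:foc}. By monotonicity,
\[
\PP(\ff\le q\mid S=s)=\frac12+\frac{q-(-1)^s\zeta(q)(\underline\sigma+\overline\sigma)/2}{2b_s}.
\]
Equating the two probabilities gives $\zeta(q)=2q(b_1-b_0)/\{(b_1+b_0)(\underline\sigma+\overline\sigma)\}$. On the other hand, $-q\in M_0(-m_0(\sigma),\sigma)$, so monotonicity forces $m_0(\sigma)\ge0$. Thus $\overline\sigma\zeta(q)\le q$, which is the negation of \eqref{eq:threshold}.
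\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:trunc}]
If the claim fails, there are rectangles $D^j$ that eventually contain each compact subset of $\HH$, such that no model $\mu_s^j=\mu_s(\cdot\mid D^j)$ has a shock. We mark the objects of the $j$-th model by a superscript $j$. Take uniformly Lipschitz potentials with $\Lambda_s^j(0)=0$. Along a subsequence, they converge locally uniformly to a balanced pair $\Lambda_s$.

We first check that $\Lambda_0,\Lambda_1$ are potentials of the original model. We have $W_1(\mu_s^j,\mu_s)\to0$. The optimal risk is a transport cost for the Lipschitz function $\bar\cC$, so $R^{*j}\to R^*$. The $V_s^j$ are uniformly Lipschitz, so $\sum_sr_s\int V_s^j\,d\mu_s\to R^*$. Also $V_s^j\le\cC(\cdot,0)$ and $\limsup_jV_s^j\le V_s$. Fatou's lemma gives $\E V_S(Z)\ge R^*$. By \eqref{eq:weak}, equality holds and $\Gamma_S(Z,\ff)=0$ almost surely, as required.

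Next, apply \eqref{eq:weak} to this pair in the $j$-th model. It gives
\[
\sum_sr_s\int\Gamma_s(z,T_s^j(z))\,d\mu_s^j=R^{*j}-\sum_sr_s\int V_s\,d\mu_s^j\to0 .
\]
By \eqref{eq:growth}, $T_s^j\to T_s$ in $\mu_s$-measure on compact rectangles.

Since case (i) fails, some $\Lambda_s$ has a positive second difference at some $q_\circ$. The corresponding second differences of $\Lambda_s^j$ converge to it. By \eqref{eq:barrier}, there is $\sigma_3$ such that $q_\circ\notin M_s^j(z)$ whenever $\sigma>\sigma_3$ and $j$ is large. By Lemma~\ref{lem:struct}(a),(d) and the convergence in measure, $T_s^j$ takes values on both sides of $q_\circ$ on $D^j\cap\{\sigma>\sigma_3\}$ for large $j$. Lemma~\ref{lem:struct}(b) now gives a shock, a contradiction.
\end{proof}

\subsection{Technical details for Section~\ref{sec:theory}}

We use the following result of \citet[Theorem~1.1]{garcia2015}. Let $\mu$ have a density between $1/B$ and $B$ on a bounded connected open set $D\subset\R^2$ with Lipschitz boundary. Let $\widehat\mu$ be the empirical measure of $N$ independent draws from $\mu$. Except on an event of probability $O(N^{-3/2})$, there is a coupling of $\mu$ and $\widehat\mu$ that moves no point farther than $C(\log N)^{3/4}N^{-1/2}$. The constants depend only on $B$ and $D$.

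\begin{proof}[Proof of Theorem~\ref{thm:upper}]
\emph{Fairness.} Given $S=s$, the array in \eqref{eq:erm} consists of independent samples from the two groups, and it is independent of the index $i$. Let $(\hq_{t,j})$ be the solution for such an array. Then $\hf$ has the law of $\hq_{s,i}$ with $i$ uniform. The two rows of the solution are permutations of each other, so this law does not depend on $s$.

\emph{Reduction to the true cost.} Clipping to $I$ preserves fairness and does not increase the risk. So $\ff\in I$, and $T_s=T_s^I$ and $V_s=V_s^I$ almost surely. In the rest of the proof, $T,V,\Gamma$ and $\omega_h$ denote the versions restricted to $I$, which are defined on all of $\HH$. We omit the group index when it is clear.

For an array $(a_{t,j})$, write $\langle a\rangle=\E\sum_tr_tN^{-1}\sum_ja_{t,j}$. By \eqref{eq:gap}, $\cE:=\cE(\hf)=\langle\Gamma(Z,\hq)\rangle$. Let $(\widetilde q_{t,j})$ solve \eqref{eq:erm} with the true cost in place of $\widehat\cC$, and put $\widetilde\cE=\langle\Gamma(Z,\widetilde q)\rangle$.

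The right derivative of $\widehat\cC(x,s;\cdot)$ is $-a_-+\int\widehat F(q-t\mid x,s)\ell''(dt)$. By \eqref{eq:deriv}, $\widehat\cC-\cC$ is therefore $A\eta(x,s)$-Lipschitz in $q$. The potentials cancel on any feasible array, so the optimality of $\hq$ gives
\begin{equation}\label{eq:basic}
\cE-\widetilde\cE=\langle\cC(Z,\hq)-\cC(Z,\widetilde q)\rangle
\le A\langle\eta|\hq-T(Z)|\rangle+A\langle\eta|\widetilde q-T(Z)|\rangle .
\end{equation}
Apply \eqref{eq:pointwise} with $K=K_0$, $h_0=1$ and $h=k\eta$, where $k$ is a large constant. When $k\eta>1$, use instead $\eta|q-T|\le k|I|\eta^2$. For all $q\in I$, this yields
\[
A\eta\,|q-T(z)|\le\tfrac12\Gamma(z,q)+C\eta\,\omega_{k\eta}(z)+C\eta^2 .
\]
Write $\delta=\delta_n$. Since $\omega_h$ is nondecreasing in $h$,
\[
\eta\,\omega_{k\eta}\le\delta\,\omega_{k\delta}+\sum_{l\ge0}2^{l+1}\delta\,\omega_{2^{l+1}k\delta}\,\one\{\eta>2^l\delta\}.
\]
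For fixed $(x,s)$, the indicator has expectation at most $8^{-l}$. As $T$ is bounded on $\HH$, we have $\int\omega_h\,d\mu_s\le Ch$ for every $h>0$. The labeled sample is independent of the array, so $\langle\eta\,\omega_{k\eta}\rangle\le C\delta^2$. Substituting in \eqref{eq:basic} gives
\begin{equation}\label{eq:oracle}
\cE\le3\widetilde\cE+C\delta_n^2 .
\end{equation}

\emph{The bound $\widetilde\cE\le CN^{-1/2}$.} Let $\nu$ be the law of $\ff$, and let $\widehat\mu_s$ be the empirical law of the latent values in row $s$. Let $\pi_s$ be any coupling of $\widehat\mu_s$ and $\nu$. Gluing $\pi_0$ and $\pi_1$ along $\nu$ gives a coupling of the two rows. By Birkhoff's theorem, the best permutation does at least as well as this coupling. Hence
\begin{equation}\label{eq:birkhoff}
\widetilde\cE\le\E\sum_sr_s\int\Gamma_s\,d\pi_s .
\end{equation}
We have $\Gamma(z,q)\le C|q-T(z)|$. So $\int\Gamma_s\,d\pi_s$ can be made at most $CW_1(\widehat\nu_s,\nu)$, where $\widehat\nu_s$ is the image of $\widehat\mu_s$ under $T_s$. This image is the empirical measure of $N$ draws from $\nu$, and $\E W_1(\widehat\nu_s,\nu)\le|I|N^{-1/2}$.

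\emph{The bound under Assumption~\ref{as:lower}.} For $\rho\le1/(4B)$ and $z\in K_0$, let
\[
b_\rho(z)=\sup_{|z'-z|\le\rho}\Gamma(z',T(z))\ge0 .
\]
We claim that $\int_{K_0}b_\rho\,dz\le C\rho^2$. Let $L$ bound $\|\nabla_z^2\cC\|$ on $\{\sigma\ge1/(2B)\}$. On this set $V-L|z|^2/2$ is concave, being an infimum of concave functions. So the nonnegative function
\[
z'\mapsto\Gamma(z',T(z))+L|z'-z|^2/2
\]
is convex. The disc of radius $\rho$ around $z$ lies in the convex hull of the four points $z\pm2\rho e_1$, $z\pm2\rho e_2$. Let $\Delta_l$ be the second difference with step $2\rho e_l$, so that $\Delta_lV(z)=V(z+2\rho e_l)+V(z-2\rho e_l)-2V(z)$. Using $\Gamma(z,T(z))=0$, we obtain
\[
b_\rho(z)\le2L\rho^2+\sum_{l=1}^2\sum_{\pm}\Gamma(z\pm2\rho e_l,T(z))\le10L\rho^2-\sum_{l=1}^2\Delta_lV(z).
\]
Along each line in the direction $e_l$, the integral of $\Delta_lV$ over $K_0$ telescopes. What remains is two integrals of first differences of $V$, each over an interval of length $2\rho$. As $V$ is Lipschitz, these are $O(\rho^2)$. This proves the claim.

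Take $\rho=C(\log N)^{3/4}N^{-1/2}$; we may assume that $N$ is large. With probability $1-O(N^{-3/2})$, there is a coupling of $Z\sim\mu_s$ and $Z'\sim\widehat\mu_s$ with $|Z-Z'|\le\rho$. Let $\pi_s$ be the law of $(Z',T_s(Z))$. Then
\[
\int\Gamma_s\,d\pi_s\le\int b_\rho\,d\mu_s\le B\int_{K_0}b_\rho\,dz\le C\rho^2 .
\]
On the exceptional event, use the boundedness of $\Gamma$ on $K_0\times I$.

In both cases \eqref{eq:birkhoff} gives $\widetilde\cE\le C\rho_N^2$, and \eqref{eq:oracle} gives the bound on the excess risk. The second bound follows from \eqref{eq:gap} and \eqref{eq:growth}, because $|q-q'|^p\le C(|q-q'|\wedge1)$ on $I$.
\end{proof}

In the lower bounds we use a standard consequence of Assumption~\ref{as:fisher}. The laws of $m+\sigma\varepsilon$ and $m'+\sigma'\varepsilon$ have squared Hellinger distance at most
\begin{equation}\label{eq:hellinger}
C|z-z'|^2/\min(\sigma,\sigma')^2 .
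\end{equation}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
We perturb $f^*$ by diffeomorphisms that preserve the law of $X^s$. Such perturbations leave $\mu_s$, and hence $T_s$, unchanged.

\emph{Coordinates.} By the rank condition, $(m^*-m_\circ,\sigma^*-\sigma_\circ)$ can be completed to a smooth chart centered at $x_\circ$. Replace the first coordinate by the integral of the density along it. In the resulting chart $y=(y_1,y')$, the law of $X^s$ is Lebesgue measure, $\sigma^*$ depends only on $y'$, and $m^*$ is strictly increasing in $y_1$. By \eqref{eq:jump}, there are a box $(-2a,2a)\times(-2b,2b)^{d-1}$ and a continuous function $\chi$ with $|\chi|<a$ such that, on the box,
\[
\ff\le q_\circ-\kappa\ \text{ if }y_1<\chi(y'),\qquad\ff\ge q_\circ+\kappa\ \text{ if }y_1>\chi(y').
\]
We take the box so small that $f^*(\cdot,s)$ maps it into a compact rectangle $K\subset\Omega_s$.

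\emph{Perturbations.} Let $\psi$ be smooth and compactly supported in $(0,1)^d$, with $\psi(y)=y_2$ on $[1/8,7/8]^d$. The vector field $(\partial_2\psi,-\partial_1\psi,0,\dots,0)$ has zero divergence, so its flow $\Psi_t$ preserves Lebesgue measure. For $0\le t\le1/8$, we have $\Psi_t(y)=y+te_1$ on $[1/4,3/4]^d$.

Put $h=n^{-1/(2\beta+d)}$ and $t=c_0h^{\beta-1}$, with $c_0\le1/8$ small. The strip
\[
E=\{y:\ \chi(y')-th<y_1<\chi(y'),\ |y'|_\infty<b\}
\]
has measure $(2b)^{d-1}c_0h^\beta$. By averaging over translations, there is a grid of mesh $h$ whose central subcubes of side $h/2$ cover at least a fraction $2^{-d}$ of $E$. Let $Q_1,\dots,Q_k$ be the grid cubes that meet $E$. For large $n$, they lie in the box. Let $E_j$ be the part of $E$ in the central subcube of $Q_j$.

For $\theta\in\{0,1\}^k$, let $\Psi^\theta$ be the rescaled copy of $\Psi_t$ on each $Q_j$ with $\theta_j=1$, and the identity elsewhere. Define $f_\theta^*(\cdot,s)=f^*(\Psi^\theta(\cdot),s)$. The difference $f_\theta^*-f^*$ is a sum of smooth functions with disjoint supports. Their derivatives of order $l\ge0$ are $O(th^{1-l})=O(c_0h^{\beta-l})$. So its $\beta$-H\"older norm is $O(c_0)$, and all these models belong to $\cP$ for small $c_0$.

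The optimal fair predictor of model $\theta$ in group $s$ is $\ff(\Psi^\theta(\cdot),s)$. On $E_j$, it is at most $q_\circ-\kappa$ if $\theta_j=0$ and at least $q_\circ+\kappa$ if $\theta_j=1$.

\emph{Testing.} Let $\theta$ and $\theta'$ differ in one coordinate. By \eqref{eq:hellinger}, the squared Hellinger distance between the laws of the data is at most $Cnh^d(th)^2=Cc_0^2$. Unlabeled data have the same law in both models. For small $c_0$, the total variation distance is thus at most $1/2$. For each point of $E_j$, the event that the prediction exceeds $q_\circ$ is a test of $\theta_j$. When $\theta$ is uniform, it errs with probability at least $1/4$. As in Assouad's lemma \citep[Chapter~2]{tsybakov2009}, integrating over $\bigcup_jE_j$ gives
\[
\max_\theta\E_\theta\big[(|\hq-\ff|\wedge1)^p\,\one\{S=s,\ Z\in K\}\big]\ge\frac{r_s(\kappa\wedge1)^p}{4}\sum_j|E_j|\ge ch^\beta .
\]
This proves the first bound. For a fair procedure, take $p=1$ and apply \eqref{eq:growth} and \eqref{eq:gap}. The constants do not depend on $\theta$, because $\mu_s$ does not. We obtain $\max_\theta\cE(\hq)\ge ch^{2\beta}$.
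\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:minimax}]
\emph{Lower bounds.} Take a model from Example~\ref{ex:gauss} in case (ii), and condition its latent laws on $D$. By Proposition~\ref{prop:trunc}, the result has a shock when $D$ is large. Its latent densities are smooth and positive on $\overline D$. Realize them on $[0,1]^d$ by letting $f^*(x,s)$ be an affine map of $(x_1,x_2)$ onto $\overline D$, and choosing the density of $X^s$ accordingly. For large $B$, the class in Theorem~\ref{thm:lower} around this model, with $\epsilon=1$, is contained in $\cP(\beta,B,D)$.

\emph{Upper bounds.} By Theorem~\ref{thm:upper}, it suffices to verify Assumption~\ref{as:first} with $\delta_n=Ch^\beta$, where $h\asymp n^{-1/(2\beta+d)}$ and $1/h$ is an integer.

On the first half of the sample, regress $Y$ and $Y^2$ on polynomials of degree less than $\beta$, separately in each group and each grid cube of side $h$. The targets $m^*$ and $m^{*2}+\sigma^{*2}$ have bounded $\beta$-H\"older norms. Fix $(x,s)$. By Bernstein's inequality, outside an event of probability $Ce^{-cnh^d}$, the cube containing $x$ holds at most $Cnh^d$ observations and its rescaled Gram matrix has smallest eigenvalue at least $c$. The fit at $x$ is then a linear combination of the responses that reproduces polynomials and has weights $O(1/(nh^d))$. Its bias is $O(h^\beta)$. Since $\E\varepsilon^8<\infty$, its fourth central moment is $O((nh^d)^{-2})$. Convert the two fits to a mean and a variance, and clip so that $\widehat f=(\widehat m,\widehat\sigma)\in K_0$. This gives
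\[
\sup_{x,s}\E|\widehat f(x,s)-f^*(x,s)|^4\le Ch^{4\beta}.
\]

Since $g(t)$ and $tg(t)$ are bounded, for $z,z'\in K_0$ we have
\[
\sup_y\big|G((y-m)/\sigma)-G((y-m')/\sigma')\big|\le C|z-z'| .
\]
Given the first half of the sample, the standardized residuals of the second half are independent. By the last display, their common distribution function $\bar G$ satisfies $\|\bar G-G\|_\infty\le C\,\E_{X,S}|\widehat f-f^*|$. Hence, for the estimator \eqref{eq:Fhat},
\[
\eta(x,s)\le\|\widehat G-\bar G\|_\infty+C\,\E_{X,S}|\widehat f-f^*|+C|\widehat f(x,s)-f^*(x,s)| .
\]
The first term has third moment $O(n^{-3/2})$ by the Dvoretzky--Kiefer--Wolfowitz inequality. So $\E\,\eta(x,s)^3\le Ch^{3\beta}$.

Finally, $I$ can be chosen without knowing $G$. Indeed, a minimizer $q$ of $\cC(z,\cdot)$ with $z\in K_0$ satisfies $\ell(q-m)\le\cC(z,m)\le\ell(0)+AB$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:gauss}]
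\emph{Lower bounds.} At the center of $\Theta$, let group $s$ have a shock $z_\circ$ in the interior of $K$. Let $v$ be the component of $v_s$ orthogonal to $w_s$. Let $e$ be a unit vector orthogonal to both $v_s$ and $w_s$. Replace $v_s$ by
\[
v_s+(\cos\delta-1)v+(\sin\delta)|v|e .
\]
This does not change $\mu_s$. It leaves $\sigma^*$ fixed, and it adds $\delta|v|\,e^\top X+O(\delta^2)$ to $m^*$ when $Z\in K$ and $1<e^\top X<2$. Moreover, $e^\top X$ is independent of $Z$ in group $s$. For a small fixed $b>0$, the event
\[
\{S=s,\quad|\sigma^*-\sigma_\circ|<b,\quad0<\xi(\sigma^*)-m^*<\delta|v|/2,\quad1<e^\top X<2\}
\]
thus has probability at least $c\delta$. For small $\delta$, on this event both latent values lie in $K$, and the two optimal fair predictors differ by at least $2\kappa$ by \eqref{eq:jump}.

By \eqref{eq:hellinger}, the squared Hellinger distance between the two samples is at most $Cn\delta^2$. Take $\delta=c_0n^{-1/2}$ with $c_0$ small. The two-point testing argument gives the lower bound $cn^{-1/2}$. For fair procedures, \eqref{eq:growth} and \eqref{eq:gap} then give excess risk at least $c/n$.

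\emph{Upper bounds.} Given $S=s$, we have
\[
\E Y=\alpha_s,\quad\E XY=v_s,\quad\E Y^2=\alpha_s^2+|v_s|^2+k_s,\quad\E XY^2=2\alpha_sv_s+2k_sw_s,
\]
where $k_s=\exp(2\gamma_s+2|w_s|^2)$. So $\vartheta$ is a smooth function of these moments. Let $\widehat\vartheta$ be the point of $\Theta$ whose moments are closest to the empirical ones. Then $\sup_\Theta\E|\widehat\vartheta-\vartheta|^2\le C/n$.

Condition on the data. Let $\widehat f$ be the optimal fair predictor of the model $\widehat\vartheta$, and let $\widehat V_s$ come from its potentials. The law of $(X,S)$ does not depend on the parameter, so $\widehat f$ is fair in every model. Define
\[
H(\vartheta)=R_\vartheta(\widehat f)-\E_\vartheta\widehat V_S(Z).
\]
By \eqref{eq:weak}, $H(\vartheta)\ge\cE_\vartheta(\widehat f)\ge0$ for all $\vartheta$, and $H(\widehat\vartheta)=0$.

The Hessian of $H$ is bounded on a ball slightly larger than $\Theta$, uniformly in $\widehat\vartheta$. For the first term, \eqref{eq:deriv} bounds it by $C\,\E[(1+|X|^2)(\sigma^*+1/\sigma^*)]$. For the second term, note that $\widehat V_s(m,e^t)-\widehat V_s(0,1)=O(1+|m|+e^t)$. This function is integrated against a nondegenerate bivariate normal density, which we can differentiate in $\vartheta$ under the integral. Since $\widehat\vartheta$ minimizes $H$, Taylor's formula gives
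\[
\cE_\vartheta(\widehat f)\le C|\widehat\vartheta-\vartheta|^2 .
\]
Averaging over the data, the excess risk is $O(1/n)$.

The bound $O(n^{-1/2})$ now follows from \eqref{eq:gap} and \eqref{eq:growth}, provided that $T_s$ is bounded on $K^+$ uniformly over $\Theta$. To check this, note that $R(\ff)\le R(0)$ implies $\sup_\Theta\E|\ff|<\infty$. Fix a compact rectangle above and to the right of $K^+$. By Markov's inequality, for each $\vartheta\in\Theta$ it contains a point $z'$ with $|T_s(z')|\le C$. In \eqref{eq:coercive}, the convergence of the first brace and the strict bound on the second are uniform over compact sets of $(z,z',q')$. So $T_s\le C$ on $K^+$. The lower bound is symmetric.
\end{proof}

\end{document}
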